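# Counting the vertices of packing and covering polyhedra of circular clutters

Claude

*Autonomous unpublished manuscript*

**Abstract.** N. Aguilera determined which circulant clutters occur as contractions of the consecutive ones circulant clutter $\mathscr C_n^k$, and characterized the vertices of its fractional covering and packing polyhedra. We count these objects. For any circular clutter in which no element lies in all edges or in none, we describe all faces of the covering polyhedron. We also show that the numbers of circulant contractions and of vertices of each type are, up to sign, coefficients of one determinant. For $\mathscr C_n^k$ we bound these numbers from both sides by an explicit entropy, and prove that the covering polyhedron has $\exp(\beta n+O(n\lambda^{-2}\log^2\lambda))$ vertices. Here $e^\beta=1.38135\ldots$, and $\lambda$ is the length of a shortest nonzero integer vector $(p,s)$ with $kp\equiv s \pmod n$. This gives the growth rate whenever $\lambda\to\infty$. For all but $\varepsilon n$ values of $k$ the error is $O(\varepsilon^{-1}\log^2 n)$.

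*Keywords:* Circulant clutter; Circular matrix; Polyhedral combinatorics; Dimer model

## 1. Introduction

A clutter $\mathscr C$ on $\mathbb Z_n$ is a family of subsets, called edges, none of which contains another. Its fractional covering and packing polyhedra are

$$P_{\rm c}(\mathscr C)=\{x\ge \mathbf 0: x(C)\ge1 \text{ for all } C\in\mathscr C\},\qquad P_{\rm p}(\mathscr C)=\{x\ge \mathbf 0: x(C)\le1 \text{ for all } C\in\mathscr C\},$$

where $x(C)=\sum_{j\in C}x_j$. The *contraction* $\mathscr C/N$ is the clutter on $\mathbb Z_n-N$ formed by the minimal sets among $C-N$, $C\in\mathscr C$.

We call $\mathscr C$ *circular* if its edges are cyclic intervals and every element belongs to some edge but not to all of them. The main example is the *circulant* clutter $\mathscr C_n^k$, $1\le k\le n-1$, of all cyclic intervals with $k$ elements.

Continuing work of Cornuéjols and Novick [7] and of Argiroffo and Bianchi [3], Aguilera [1, Theorems 2.10 and 4.1] proved:

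**Theorem 1.1.** *Let $2\le k\le n-1$ and $1\le q<p\le n$. Some contraction of $\mathscr C_n^k$ is isomorphic to $\mathscr C_p^q$ if and only if*

$$\frac qk\le\frac pn\le\frac{q+1}{k+1}.\tag{1.1}$$

*The vertices of $P_{\rm c}(\mathscr C_n^k)$ are the vectors $\frac1q\chi^{\mathbb Z_n-N}$ such that $\mathscr C_n^k/N\sim\mathscr C_p^q$ for some coprime $p$ and $q$.*

This decides which types of vertices occur, but not how often. The multiplicities for $\mathscr C_{34}^7$ in [1, Table 1] were found with polyhedral software.

Bianchi, Nasini, Tolomei and Torres [5] later characterized the circulant contractions of circular clutters through families of circuits without "bad arcs" in an auxiliary digraph. As they point out, not every contraction set $N$ arises from such a family. For $\mathscr C_n^k$ their criterion reduces to disjoint circuits in the digraph with steps $k$ and $-1$. Adjacency in the integer hull of $P_{\rm c}(\mathscr C)$ was treated in [2].

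On the enumerative side, Loehr, Warrington and Wilf [13] found the support and signs of the coefficients of

$$\Delta_n^k(\xi,\eta)=\prod_{\omega^n=1}(1-\xi\omega^k-\eta\omega^{-1}),\tag{1.2}$$

and placed the growth rate of the largest one between $3/e$ and $6^{1/3}$. These coefficients count dimer configurations on a hexagonal torus. The limiting entropy of that model is known from [6,10]. For tori of bounded aspect ratio, Kenyon, Sun and Wilson [11] obtained precise asymptotics for the total count and for the classes near the most likely one. The tori arising from $\mathscr C_n^k$ can have any aspect ratio, and vertices correspond only to primitive homology classes, so we need different estimates.

In Section 2 we associate with a circular clutter a digraph whose cycle families of positive winding are in bijection with the circulant contractions. No side condition is needed. Theorem 2.4 then expresses the number $\mu(p,q)$ of sets $N$ with $\mathscr C/N\sim\mathscr C_p^q$ as a coefficient of a determinant.

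In Section 3 the same digraph yields all faces of $P_{\rm c}(\mathscr C)$ (Theorem 3.1), and an exact polynomial time count of the vertices of both polyhedra (Corollary 3.3).

Section 4 contains our quantitative form of Theorem 1.1. For $\mathscr C_n^k$ and every pair $1\le q<p$ satisfying (1.1), Theorem 4.6 gives

$$\frac{e^{n\sigma}}{2\sqrt n}\le\mu(p,q)\le e^{n\sigma+O(n/\lambda)}.$$

Here $\sigma$ is an explicit function of the two slacks in (1.1), and $\lambda=\lambda(n,k)$ is the least Euclidean length of a nonzero vector of the lattice

$$\Lambda=\Lambda_{n,k}=\{(p,s)\in\mathbb Z^2:kp\equiv s\pmod n\}.$$

In Section 5 we deduce that the number $\nu(n,k)$ of vertices of $P_{\rm c}(\mathscr C_n^k)$ satisfies

$$\log\nu(n,k)=\beta n+O\!\left(\frac{n\log^2\lambda}{\lambda^2}\right),\qquad \beta=0.32306\ldots$$

(Theorem 5.1), and we describe a typical vertex when $\lambda\to\infty$. If $\lambda$ stays bounded this estimate does not determine the growth rate, but the exact formula still applies.

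Throughout, $\sim$ denotes isomorphism, $\chi^S$ is the incidence vector of $S$, and cycles in digraphs are simple and directed. Logarithms are natural. The letters $c,C$, when used as constants, and the constants in $O(\cdot)$ are positive and absolute unless a subscript says otherwise.

## 2. Contractions of circular clutters

In this section and the next, $\mathscr C$ is a circular clutter with edges $C_0,\dots,C_{r-1}$, ordered by their initial points. We lift them to integer intervals $[a_i,b_i)$, $i\in\mathbb Z$, with $a_{i+r}=a_i+n$ and $b_{i+r}=b_i+n$. Since no edge contains another, both sequences increase strictly. For $j\in\mathbb Z$ put

$$t(j)=\min\{i:b_i>j\},\qquad h(j)=\min\{i:a_i>j\}.$$

These functions are nondecreasing, they increase by $r$ when $j$ increases by $n$, and $t\le h$. Moreover,

$$j\in[a_i,b_i)\iff t(j)\le i<h(j).\tag{2.1}$$

Consider the periodic digraph on $\mathbb Z$ with a *column arc* $t(j)\to h(j)$ for each $j$ and a *row arc* $i+1\to i$ for each $i$. Let $D$ be its quotient on $\mathbb Z_r$, which has $n$ column arcs and $r$ row arcs.

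A *family* is a possibly empty set of node-disjoint cycles of $D$. Its *winding* is the total displacement of its arcs, measured in the lift, divided by $r$. The only nonempty family without column arcs is the cycle of all row arcs, which has winding $-1$.

Fix $S\subset\mathbb Z_n$ with $|S|=p\ge1$. List its preimage in $\mathbb Z$ increasingly as $(j_m)_{m\in\mathbb Z}$, so that $j_{m+p}=j_m+n$.

**Lemma 2.1.** *There is a family with column arcs $S$ and winding $q$ if and only if*

$$t(j_{m+q})\le h(j_m)<t(j_{m+q+1})\quad\text{for all }m.\tag{2.2}$$

*In this case $q\ge0$, the family is unique, and it has $\gcd(p,q)$ cycles.*

**Proof.** Lift such a family to $\mathbb Z$. After the column arc $j_m$ it descends by row arcs to the tail of a column arc $j_{\pi(m)}$, and $\pi$ is a permutation of $\mathbb Z$. The intervals $I_m=[t(j_{\pi(m)}),h(j_m)]$ are pairwise disjoint. As $h$ is nondecreasing, $I_m$ lies to the left of $I_{m+1}$. As $t$ is nondecreasing, $\pi$ is increasing, so $\pi(m)=m+q'$ for some $q'$. The total displacement is

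$$\sum_{m=0}^{p-1}\bigl(t(j_{m+q'})-t(j_m)\bigr)=q'r,$$

so $q'=q$. This proves (2.2) and uniqueness. The cycles correspond to the $\gcd(p,q)$ orbits of $m\mapsto m+q$ on $\mathbb Z_p$.

Conversely, under (2.2) the intervals $[t(j_{m+q}),h(j_m)]$ are nonempty, disjoint and periodic. Their row arcs, together with the column arcs $j_m$, project to the required family. Finally, $q<0$ in (2.2) would give $h(j_m)<t(j_m)$. $\square$

**Lemma 2.2.** *Let $q\ge1$. Then (2.2) holds if and only if $q<p$ and $\mathscr C/(\mathbb Z_n-S)\sim\mathscr C_p^q$.*

**Proof.** Assume (2.2). The ranges

$$h(j_{m-1})\le i<t(j_{m+q})\qquad\text{and}\qquad t(j_{m+q})\le i<h(j_m),\qquad m\in\mathbb Z,$$

partition $\mathbb Z$, and those of the first kind are nonempty. By (2.1), the terms of $(j_l)$ in $[a_i,b_i)$ are $j_m,\dots,j_{m+q-1}$ in the first case and $j_m,\dots,j_{m+q}$ in the second. No element lies in every edge, so $q<p$. The minimal traces on $S$ are thus exactly the cyclic intervals of $S$ of size $q$.

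Conversely, suppose the contraction is isomorphic to $\mathscr C_p^q$. Its edges are $p$ cyclic intervals of $S$ of size $q$, hence all of them. So for each $m$ some $[a_i,b_i)$ has trace exactly $j_m,\dots,j_{m+q-1}$. This gives $h(j_{m-1})\le i<t(j_{m+q})$, the strict inequality in (2.2).

If $h(j_m)<t(j_{m+q})$, then $i=h(j_m)$ satisfies $j_m<a_i$ and $b_i\le j_{m+q}$. The corresponding edge would have fewer than $q$ elements of $S$, which is impossible. $\square$

**Corollary 2.3.** *For $q\ge1$, the sets $N$ with $\mathscr C/N\sim\mathscr C_p^q$ are in bijection with the families having $p$ column arcs and winding $q$. The column arcs are $\mathbb Z_n-N$, and the family is a single cycle exactly when $\gcd(p,q)=1$.*

Give an arc lifted as $g\to g'$ the weight $\zeta^{\lfloor g'/r\rfloor-\lfloor g/r\rfloor}$, multiplied by $\xi$ if it is a column arc. Let $W$ be the $r\times r$ weighted adjacency matrix of $D$, adding the weights of parallel arcs.

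**Theorem 2.4.** *For every circular clutter and $1\le q<p$,*

$$\mu(p,q)=(-1)^{\gcd(p,q)}\,[\xi^p\zeta^q]\det(I-W).$$

*For $\mathscr C_n^k$ this becomes*

$$\mu(p,q)=(-1)^{\gcd(p,q)}\,[\xi^p\eta^{kp-qn}]\,\Delta_n^k(\xi,\eta).\tag{2.3}$$

**Proof.** The permutation expansion of $\det(I-W)$ is the sum over all families of $(-1)^{\#\text{cycles}}\xi^p\zeta^q$, where $p$ is the number of column arcs and $q$ is the winding. By Lemma 2.1 the sign depends only on $(p,q)$. Now apply Corollary 2.3.

For $\mathscr C_n^k$ we have $t(j)=j-k+1$ and $h(j)=j+1$. So $D$ is the digraph $D_n^k$ on $\mathbb Z_n$ with column arcs $g\to g+k$ and row arcs $g\to g-1$. A family with $p$ column arcs and winding $q$ has $kp-qn$ row arcs. If we weight the two kinds of arcs by $\xi$ and $\eta$ instead, then $I-W$ is circulant and its determinant is (1.2). $\square$

## 3. Faces of related polyhedra

We next identify $P_{\rm c}(\mathscr C)$ with a section of the circulation cone of $D$. Turning circular ones constraints into a network with one side condition is a classical device (cf. [4]).

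Call a set $H$ of arcs *admissible* if it is a union of cycles and contains a cycle of positive winding. Let $V(H)$ be its set of nodes and $\kappa(H)$ its number of connected components.

**Theorem 3.1.** *The nonempty faces of $P_{\rm c}(\mathscr C)$, ordered by inclusion, are isomorphic to the admissible sets. The face corresponding to $H$ is given by $x_j=0$ for the column arcs $j\notin H$ and $x(C_i)=1$ for the row arcs $i+1\to i$ not in $H$. Its dimension is*

$$|H|-|V(H)|+\kappa(H)-1.$$

**Proof.** Let $f=(x,y)$ put $x_j$ on the column arc $j$ and $y_i$ on the row arc $i+1\to i$. By (2.1), the net flow out of node $i$ is

$$\bigl(x(C_i)-y_i\bigr)-\bigl(x(C_{i-1})-y_{i-1}\bigr).$$

So $f$ is a circulation exactly when $x(C_i)-y_i$ has a value $\operatorname{wind}(f)$ independent of $i$. Summing over $i$ shows that, for the incidence vector of a cycle, this value is its winding. Hence $P_{\rm c}(\mathscr C)$ is affinely isomorphic to the set of nonnegative circulations with $\operatorname{wind}(f)=1$.

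By decomposition into cycles, the support of such a circulation is admissible. Conversely, let $H$ be admissible. Add up its cycles, add a large multiple of one with positive winding, and normalize. The result has support $H$.

Faces correspond to the supports of their relative interior points. The affine hull of the face with support $H$ is the hyperplane $\operatorname{wind}=1$ in the cycle space of $H$, and that space has dimension $|H|-|V(H)|+\kappa(H)$. $\square$

**Corollary 3.2.** *The vertices of $P_{\rm c}(\mathscr C)$ are the vectors $\frac1q\chi^S$, where $S$ is the set of column arcs of a cycle of winding $q\ge1$. The row arcs of the cycle are the constraints $x(C_i)\ge1$ that are not tight. Two distinct vertices are adjacent if and only if their cycles are disjoint or meet in a single path, possibly of one node.*

**Proof.** Dimension zero means that $H$ is one cycle. The smallest face containing two vertices corresponds to the union of their cycles. Its dimension is $1$ if they are disjoint, and $d$ if they meet in $d\ge1$ paths. $\square$

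Let $\widetilde{\mathscr C}$ be the clutter of complements of the edges, which is again circular. By Shepherd [15] (see [1, Theorem 1.1]), the map $x\mapsto x/(\mathbf 1\cdot x-1)$ is a bijection between the vertices of $P_{\rm c}(\widetilde{\mathscr C})$ and the vertices of $P_{\rm p}(\mathscr C)$ other than $\mathbf 0$ and the unit vectors. Combining this with Corollaries 2.3 and 3.2, we obtain:

**Corollary 3.3.** *For coprime $1\le q<p$, the polyhedron $P_{\rm c}(\mathscr C)$ has exactly $\mu_{\mathscr C}(p,q)$ vertices with $p$ nonzero coordinates, all equal to $1/q$, and $P_{\rm p}(\mathscr C)$ has exactly $\mu_{\widetilde{\mathscr C}}(p,p-q)$. There are no other vertices, except for $\mathbf 0$ and the unit vectors in $P_{\rm p}(\mathscr C)$. All these numbers can be computed in time polynomial in $n$.*

The last assertion follows from Theorem 2.4 by evaluating the determinant and interpolating.

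**Example 3.4.** We have $\Delta_7^3=1-7\xi\eta^3-14\xi^3\eta^2-7\xi^5\eta-\xi^7-\eta^7$. The terms of positive winding have $(p,q)=(3,1),(5,2),(7,3)$. So $P_{\rm c}(\mathscr C_7^3)$ has $14+7+1=22$ vertices.

## 4. Counting cycles in $D_n^k$

From now on $1\le k\le n-1$. The lattice $\Lambda$ has index $n$ in $\mathbb Z^2$. A reduced basis $u,v$ of it satisfies

$$\sqrt2\le\lambda=|u|\le|v|\le\frac{2n}{\sqrt3\,\lambda}.\tag{4.1}$$

The *type* of a family in $D_n^k$ is $\tau=(p,s)$, its numbers of column and row arcs. Let $Z(\tau)=Z_{n,k}(\tau)$ count the families of type $\tau$. With $q=(kp-s)/n$, the proof of Theorem 2.4 shows that

$$\Delta_n^k=\sum(-1)^{\gcd(p,q)}Z(p,s)\,\xi^p\eta^s,\qquad Z(p,s)=\mu(p,q)\ \text{ if } q\ge1.\tag{4.2}$$

Let $T=\{(\alpha_1,\alpha_2):\alpha_1,\alpha_2\ge0,\ \alpha_1+\alpha_2\le1\}$ and $\alpha_0=1-\alpha_1-\alpha_2$. For $\alpha=\tau/n$,

$$n\alpha_1=p,\qquad n\alpha_2=kp-qn,\qquad n\alpha_0=(q+1)n-(k+1)p.$$

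The last two numbers are the slacks in (1.1) after clearing denominators. The next lemma is known [1,13]; we include the short argument.

**Lemma 4.1.** *$Z(\tau)\ge1$ if and only if $\tau\in\Lambda\cap nT$.*

**Proof.** Necessity is clear, and so is the case $p=0$. For $p\ge1$ take $j_m=\lfloor mn/p\rfloor$. Condition (2.2) reads $j_{m+q}-j_m\le k<j_{m+q+1}-j_m$. It holds because $qn/p\le k$ and $(q+1)n/p\ge k+1$. $\square$

The entropy of lozenge tilings [6] is

$$\sigma(\alpha)=\frac1\pi\sum_{j=0}^2L(\pi\alpha_j),\qquad L(\theta)=-\int_0^\theta\log(2\sin t)\,dt.$$

It is continuous on $T$. It vanishes on the boundary, since $L(0)=0$ and $L(\pi-\theta)=-L(\theta)$. In the interior its Hessian is the form $-\pi\sum_j\cot(\pi\alpha_j)d_j^2$ on $d_0+d_1+d_2=0$. This form is negative definite, because the pairwise sums of the three cotangents are positive and their pairwise products add up to $1$. The maximum of $\sigma$ is therefore

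$$\beta=\sigma(\tfrac13,\tfrac13)=\tfrac3\pi L(\tfrac\pi3)=0.32306\ldots,$$

the logarithmic Mahler measure of $1+x+y$ computed by Smyth [16].

For $\alpha$ in the interior of $T$, put $w_j=\sin\pi\alpha_j$ and

$$P(\theta)=w_0-w_1e^{2\pi i\theta_1}-w_2e^{2\pi i\theta_2},\qquad \theta\in\mathbb T=\mathbb R^2/\mathbb Z^2.$$

The $w_j$ are the sides of a triangle with opposite angles $\pi\alpha_j$. The formula of Cassaigne and Maillot [14, Proposition 7.3.1] states that

$$M(\alpha):=\int_{\mathbb T}\log|P|=\sigma(\alpha)+\sum_j\alpha_j\log w_j.\tag{4.3}$$

Set

$$F(\theta)=\prod_{\omega^n=1}\bigl(w_0-w_1e^{2\pi i\theta_1}\omega^k-w_2e^{2\pi i\theta_2}\omega^{-1}\bigr).$$

By (4.2), the Fourier coefficients of $F$ have moduli $Z(p,s)w_0^{n-p-s}w_1^pw_2^s$.

**Lemma 4.2.** *For every interior $\alpha$ and every $\theta$, we have $\log|F(\theta)|\le nM(\alpha)+Cn/\lambda$. If all $\alpha_j\ge\delta>0$, the last term may be replaced by $C_\delta\, n\lambda^{-2}\log\lambda$.*

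**Proof.** The difference $\log|F|-n\int\log|P|$ is unchanged by scaling the weights, so we scale them to have $\max w_j=1$.

The function $F$ is the product of the translates of $P$ by $\Lambda^*/\mathbb Z^2$. Here $\Lambda^*$ is the dual lattice, obtained from $\Lambda$ by a quarter turn and division by $n$. By (4.1), $\mathbb T$ is tiled by $n$ parallelograms of equal area and diameter at most $\rho=3/\lambda$, centred at the points of $\theta+\Lambda^*/\mathbb Z^2$.

Put $Q=|P|^2+\rho^2$, $f=\frac12\log Q$ and $J(t)=\int_{\mathbb T}(|P|^2+t^2)^{-1}$. The first derivatives of $Q$ are $O(|P|)$ and its second derivatives are $O(1)$. Hence the second derivatives of $f$ are $O(1/Q)$. Also, $\sqrt Q\ge\rho$ has bounded gradient, so $Q$ varies by a bounded factor on each parallelogram.

Expand $f$ at the centre of each parallelogram and average over it. The linear term vanishes by symmetry, and summing gives

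$$\frac1n\log|F(\theta)|\le\int f+C\rho^2J(\rho)=\int\log|P|+\int_0^\rho tJ(t)\,dt+C\rho^2J(\rho).\tag{4.4}$$

One weight equals $1$. So, after an automorphism of $\mathbb T$, we can write $|P|=|e^{2\pi i\varphi}-z|$, where $\varphi$ is one coordinate and $z$ depends only on the other. This is at least $c$ times the distance from $\varphi$ to $(\arg z)/2\pi$ in $\mathbb R/\mathbb Z$. Thus $J(t)\le C/t$, and the error in (4.4) is $O(\rho)$.

Now suppose that all $\alpha_j\ge\delta$. The weights then satisfy the triangle inequalities with a margin depending only on $\delta$. Where $|P|\le c_\delta$, the number $|w_1e^{2\pi i\theta_1}+w_2e^{2\pi i\theta_2}|$ stays away from both $w_1+w_2$ and $|w_1-w_2|$. On that set the map $P:\mathbb T\to\mathbb C$ is at most two-to-one, and its Jacobian $4\pi^2w_1w_2|\sin2\pi(\theta_1-\theta_2)|$ is bounded below in terms of $\delta$.

Therefore $\{|P|\le t\}$ has measure $O_\delta(t^2)$, which gives $J(t)=O_\delta(\log(2+1/t))$. The error in (4.4) is then $O_\delta(\lambda^{-2}\log\lambda)$. $\square$

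**Corollary 4.3.** *For $\tau\in\Lambda\cap nT$ and $\alpha=\tau/n$, we have $\log Z(\tau)\le n\sigma(\alpha)+Cn/\lambda$. If all $\alpha_j\ge\delta>0$, the last term may be replaced by $C_\delta\,n\lambda^{-2}\log\lambda$.*

**Proof.** For interior $\alpha$, bound the Fourier coefficient by $\max|F|$ and use (4.3). For boundary $\alpha$, use the weights of $\alpha'=(1-t)\alpha+t(\frac13,\frac13)$ to get

$$\log Z(\tau)\le n\sigma(\alpha')+n\sum_j(\alpha_j'-\alpha_j)\log\sin\pi\alpha_j'+Cn/\lambda.$$

The sum is $O(t\log(1/t))$ as $t\to0$. $\square$

For the lower bound we compare $D_n^k$ with its double covers. The use of successive double covers to bound numbers of matchings comes from Csikvári [8]; here we must also keep the type fixed. Part (i) below is a special case of results in [12,17], and comes out of the same count as part (ii).

**Lemma 4.4.** *Let $\tau\in\Lambda\cap nT$.*

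(i) *$Z(\tau+\gamma)Z(\tau-\gamma)\le Z(\tau)^2$ for all $\gamma\in\Lambda$.*

(ii) *If $K\in\{k,k+n\}$, then $Z_{2n,K}(2\tau)\le\sqrt{2n}\,Z_{n,k}(\tau)^2$.*

**Proof.** Let $B_{n,k}$ be the bipartite multigraph with a black and a white copy of $\mathbb Z_n$, in which black $g$ is joined to white $g$, $g+k$ and $g-1$. Families correspond to perfect matchings, the edges of the first kind marking unvisited nodes.

Identify $\mathbb Z_n$ with $\mathbb Z^2/\Lambda$ through $(p,s)\mapsto kp-s$. Place white $g$ at $g$ and black $g$ at $g+(\frac13,\frac13)$. This embeds $B_{n,k}$ in the torus $\mathbb R^2/\Lambda$ as a hexagonal grid.

Let $U$ be a multiset of edges of total type $2\tau$ in which every node has degree two. It consists of doubled edges and, say, $d$ disjoint even cycles. It has $2^d$ ordered decompositions $U=A+A'$ into perfect matchings.

Orient the edges of $A$ from black to white and those of $A'$ from white to black. Each cycle contributes its homology class, an element of $\Lambda$, to $\operatorname{type}(A)-\operatorname{type}(A')$. Disjoint simple closed curves on a torus that are not null-homologous all have class $\pm\gamma_0$ for one primitive $\gamma_0$. If $U$ has $e$ such cycles, then

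$$\operatorname{type}(A)=\tau+\tfrac12(\varepsilon_1+\dots+\varepsilon_e)\gamma_0,$$

where the signs $\varepsilon_i$ can be chosen freely. Since $\operatorname{type}(A)-\tau\in\Lambda$ and $\gamma_0$ is primitive, $e$ is even.

So exactly $2^{d-e}\binom e{e/2}$ decompositions have $\operatorname{type}(A)=\tau$, and no other type has more. Summing over $U$ proves (i). Since $e\le n$, we have $2^e\le\sqrt{2n}\binom e{e/2}$, and hence also

$$\sum_U2^{d(U)}\le\sqrt{2n}\,Z(\tau)^2.\tag{4.5}$$

Reduction modulo $n$ is a double covering $B_{2n,K}\to B_{n,k}$ that preserves the kinds of edges. A perfect matching of type $2\tau$ projects to one of the multisets $U$. Over a doubled edge it is forced. Over a cycle of $U$ it uses one lift of each edge, and the choice for one edge determines the choice for the next. So at most $2^{d(U)}$ matchings project to $U$, and (ii) follows from (4.5). $\square$

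**Lemma 4.5.** *Fix $\alpha$ in the interior of $T$. Along any sequence of pairs $(n,k)$ with $\lambda\to\infty$ and $\tau=n\alpha\in\Lambda$, we have $\frac1n\log Z(\tau)\ge\sigma(\alpha)-o(1)$.*

**Proof.** Use the weights of $\alpha$. Since $\int\log|F|=nM(\alpha)$, one of the at most $(n+1)^2$ Fourier coefficients of $F$ has modulus at least $e^{nM(\alpha)}/(n+1)^2$. Thus some type $\tau'=n\alpha'$ satisfies

$$\frac1n\log Z(\tau')+\sum_j\alpha_j'\log w_j\ge M(\alpha)-o(1).\tag{4.6}$$

The function $G(\alpha')=\sigma(\alpha')+\sum_j\alpha_j'\log w_j$ has a critical point at $\alpha$. By concavity this is its unique maximizer on $T$, and $G(\alpha)=M(\alpha)$. Corollary 4.3 and (4.6) give $G(\alpha')\ge G(\alpha)-o(1)$, so $\alpha'\to\alpha$. Then (4.6) yields $\frac1n\log Z(\tau')\ge\sigma(\alpha)-o(1)$.

As $|\tau-\tau'|=o(n)$, there are integers $R\to\infty$ such that $\tau'+l(\tau-\tau')\in\Lambda\cap nT$ for $0\le l\le R$. On these points $\log Z$ is nonnegative by Lemma 4.1, and concave in $l$ by Lemma 4.4(i). Hence $\log Z(\tau)\ge(1-1/R)\log Z(\tau')$. $\square$

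**Theorem 4.6.** *Let $1\le k\le n-1$, $\tau\in\Lambda\cap nT$ and $\alpha=\tau/n$. Then*

$$\frac{e^{n\sigma(\alpha)}}{2\sqrt n}\le Z(\tau)\le e^{n\sigma(\alpha)+Cn/\lambda}.$$

*If all $\alpha_j\ge\delta>0$, then $Cn/\lambda$ may be replaced by $C_\delta\,n\lambda^{-2}\log\lambda$.*

*In particular, if $1\le q<p$ satisfy (1.1), these bounds hold for $\mu(p,q)$ with $\alpha=(p/n,\ kp/n-q)$.*

**Proof.** Only the lower bound remains. On the boundary of $T$ it follows from Lemma 4.1, so let $\alpha$ be interior.

For $m\ge1$ consider the $2^m$ lattices $\Lambda_{2^mn,\,k+jn}$, $0\le j<2^m$. A fixed vector $(a,b)$ with $a\ne0$ belongs to at most $|a|$ of them. A fixed vector $(0,b)\neq(0,0)$ belongs to none once $m$ is large. We can therefore choose $K_m\equiv k\pmod n$, with $0<K_m<2^mn$, such that $\lambda(2^mn,K_m)\to\infty$.

Apply Lemma 4.4(ii) to the reductions of $K_m$ modulo $n,2n,\dots,2^mn$. This gives

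$$\log Z_{n,k}(\tau)\ge2^{-m}\log Z_{2^mn,K_m}(2^m\tau)-\frac14\sum_{i=0}^{m-1}2^{-i}\log(2^{i+1}n).$$

By Lemma 4.5, the first term on the right is at least $n\sigma(\alpha)-o(1)$ as $m\to\infty$. The term subtracted tends to $\frac12\log n+\log2$. $\square$

## 5. Applications

### 5.1. The number of vertices

The map $(p,s)\mapsto(p,q)$ is an isomorphism from $\Lambda$ to $\mathbb Z^2$. By Corollary 3.3, $\nu(n,k)$ is therefore the sum of $Z(\tau)$ over the primitive vectors $\tau$ of $\Lambda$ that lie in $nT$ and have $q\ge1$. To estimate it we need a primitive vector near the centre of $nT$. We find one by a sieve of the kind used by Erdős [9].

**Theorem 5.1.** *Uniformly for $1\le k\le n-1$,*

$$\log\nu(n,k)=\beta n+O\!\left(\frac{n\log^2\lambda}{\lambda^2}\right).$$

*The same estimate holds for the number of vertices of $P_{\rm p}(\mathscr C_n^k)$.*

**Proof.** We first note that

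$$\log n=O(n\lambda^{-2}\log\lambda).\tag{5.1}$$

This follows from (4.1) by treating $\lambda\ge n^{1/4}$ and $\lambda<n^{1/4}$ separately.

Apply Lemma 4.2 with $\alpha=(\frac13,\frac13)$, for which the three weights are equal. It gives $\log Z(\tau)\le\beta n+Cn\lambda^{-2}\log\lambda$ for every $\tau$. There are at most $(n+1)^2$ types, so the upper bound follows.

For the lower bound we may assume that $\lambda$ exceeds a large constant, since $\nu\ge1$. Write $(n/3,n/3)=a^*u+b^*v$. Changing the sign of $v$ if necessary, Cramer's rule gives $0\le b^*\le\lambda$. Put $R=\lceil4\log\lambda\rceil$, and consider the $R^2$ integer pairs with

$$1\le a-\lfloor a^*\rfloor\le R,\qquad 1\le b-\lfloor b^*\rfloor\le R.$$

The number of these pairs having a common prime factor $\ell\le R$ is at most

$$\sum_{\ell\le R\text{ prime}}(R/\ell+1)^2\le\tfrac12R^2+2R\log R+R.$$

A prime $\ell>R$ divides both entries of at most one pair, and must then divide one of the $R$ values of $b$. These values lie in $[1,\lambda+R]$, so such primes account for at most $R\log_2(\lambda+R)$ pairs. For large $\lambda$ the two bounds add up to less than $R^2$. Hence some pair is coprime.

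For that pair, $\tau=au+bv$ is primitive in $\Lambda$, and by (4.1),

$$\tau/n=(\tfrac13,\tfrac13)+O(\lambda^{-1}\log\lambda).$$

So $\tau\in nT$ and $p\ge2$. Its winding is nonnegative by Lemmas 4.1 and 2.1, and is nonzero because $\gcd(p,q)=1$.

The function $\sigma$ is smooth near its critical point $(\frac13,\frac13)$, so $\sigma(\tau/n)\ge\beta-O(\lambda^{-2}\log^2\lambda)$. Now use $\nu\ge Z(\tau)$, Theorem 4.6 and (5.1).

Finally, $P_{\rm p}(\mathscr C_n^k)$ has $\nu(n,n-k)+n+1$ vertices, and $\lambda(n,n-k)=\lambda(n,k)$. $\square$

**Remark 5.2.** Some hypothesis on $k$ is needed for the growth rate to be $e^\beta$. Formula (2.3) gives $\nu(n,1)=1$ and $\nu(n,n-1)=2^n-n-1$, and in both cases $\lambda=\sqrt2$.

On the other hand, suppose $k^2+1\le n$. A vector $(p,s)\in\Lambda$ shorter than $(1,k)$ has $|kp-s|<n$, so $s=kp$ and the vector is zero. Thus $\lambda=\sqrt{k^2+1}$, and $\nu(n,k)^{1/n}\to e^\beta$ whenever $k\to\infty$ in this range.

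**Remark 5.3.** For $3k\le n$, the polytope $P_{\rm p}(\mathscr C_n^k)$ is the clique relaxation $\mathrm{QSTAB}(W_n^{k-1})$ of the stable set polytope of a web [1]. Corollary 3.3 and Theorem 5.1 thus count its vertices as well.

### 5.2. Typical clutters and typical vertices

**Corollary 5.4.** *Let $0<\varepsilon\le1$. For all but at most $\varepsilon n$ values of $k\in\{1,\dots,n-1\}$,*

$$\log\nu(n,k)=\beta n+O(\varepsilon^{-1}\log^2n).$$

*For the same values of $k$, if $1\le q<p$ and $\alpha=(p/n,\ kp/n-q)$ has all $\alpha_j\ge\delta>0$, then $\mu(p,q)$ is within a factor $n^{O_\delta(1/\varepsilon)}$ of $e^{n\sigma(\alpha)}$.*

**Proof.** Put $R=\sqrt{\varepsilon n/3}<n$. If $\lambda\le R$, then $kp\equiv s\pmod n$ for some $1\le p\le R$ and $|s|\le R$. Fix $p$ and let $g=\gcd(p,n)$. There are at most $2R/g+1$ possible values of $s$, and each gives at most $g$ values of $k$. So at most $3R^2=\varepsilon n$ values of $k$ have $\lambda\le R$.

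For the other values, $n/\lambda^2\le3/\varepsilon$. Apply Theorems 5.1 and 4.6. $\square$

**Corollary 5.5.** *For each $\varepsilon>0$ there are $c_\varepsilon>0$ and $\lambda_\varepsilon$ with the following property. If $\lambda(n,k)\ge\lambda_\varepsilon$, then all but a fraction $e^{-c_\varepsilon n}$ of the vertices of $P_{\rm c}(\mathscr C_n^k)$ have between $(\frac13-\varepsilon)n$ and $(\frac13+\varepsilon)n$ nonzero coordinates, and make between $(\frac23-\varepsilon)n$ and $(\frac23+\varepsilon)n$ covering constraints tight.*

**Proof.** By Corollary 3.2, a vertex of type $(p,s)$ has $p$ nonzero coordinates and $n-s$ tight covering constraints. The function $\sigma$ has a unique maximizer, so $\sigma(\tau/n)\le\beta-2c_\varepsilon$ on all the exceptional types, for some $c_\varepsilon>0$. Sum the upper bound of Theorem 4.6 over these types and divide by the lower bound of Theorem 5.1. $\square$
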